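# Sharp Communication Rates for Distributed Bayesian Filtering of Diffusion Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The communication needed to reproduce the centralized Bayesian filter is studied for smooth diffusion targets observed in white noise, over a fixed horizon and by a fixed number of agents. The order of a sensor is the number of times its signal can be differentiated before process noise appears. Let $r_1,r_2$ be the two smallest orders and $\alpha=r_1+r_2+3/2$. With $b$ bits per agent, a two-round algorithm estimates any bounded posterior expectation with mean error $O(b^{-\alpha})$. If the covariation rate of those two sensors depends on the state, then for some such expectation no protocol improves this rate, whatever its local computations or number of rounds. With one logarithmic-size packet per time step $\Delta$ and a lag of boundedly many steps, the optimal error is then $\Delta^{\alpha}$ up to logarithms. A logarithmic opinion pool of two-time likelihood functions reaches order $\Delta^\alpha$ in $L_1$ distance. For scalar targets with additive noise and identical sensors, we obtain a trichotomy. Accuracy $\varepsilon$ in probability costs order $\varepsilon^{-2/3}$ bits with a nonlinear sensor. With a linear sensor it costs $\varepsilon^{-2/7}$ up to a logarithm, unless the drift is of Beneš type, when $O(\log(1/\varepsilon))$ bits suffice.

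## 1 Introduction

Sensing agents often collect data much faster than they can transmit them. Each agent must condense its measurements, and the network must recover from these messages the posterior distribution that a central processor would compute from the raw data. In this paper, we determine how many bits this takes for a broad class of nonlinear models.

Earlier results fall into three groups. The first concerns linear-Gaussian models, where the centralized estimate is a sum of vectors that the agents compute separately (Speyer, 1979; Willsky et al., 1982). Finitely many numbers then give exact fusion, however rarely they are sent (Govaers and Koch, 2012).

The second group treats nonlinear models by exchanging probability density functions (pdfs) at the measurement rate. Exact reconstruction is possible at a coordinator (Castañon and Teneketzis, 1985). On sparse networks, the pdfs are usually combined by the logarithmic opinion pool (LogOP) (Hlinka et al., 2012; Battistelli and Chisci, 2014; Kayaalp et al., 2022). At a reduced communication rate, fusion is generally regarded as suboptimal (Liu et al., 2023).

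The third group concerns time discretization. Sampled observations give a first-order filter (Picard, 1984), and Clark and Cameron (1980) proved order barriers for schemes that use only Brownian increments. Polynomial coefficients of the noise give order $3/2$ for scalar equations (Foster et al., 2020). Higher-order filters use iterated integrals of the whole observation vector (Crisan and Ortiz-Latorre, 2020), which no single agent possesses. These results do not limit what agents can achieve by nonlinear local processing and interaction.

Bandyopadhyay and Chung (2018) asked how the time step of a distributed filter must relate to the motion of the target. They gave a sufficient step size for their Distributed Bayesian Filtering (DBF) algorithm, with a guarantee on the pooled likelihood at the sampling instants. Their messages are whole pdfs, which reduce to vectors and matrices in the linear-Gaussian case. Two questions remain. Can better local statistics make nonlinear fusion as cheap as linear fusion? If not, what is the best relation between time step and posterior accuracy over all algorithms?

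In this paper, we answer these questions for smooth diffusions observed in white noise. The reference filter sees the complete measurement records. The horizon and the number of agents are fixed, and constants may depend on both.

- Theorem 4 shows that $b$ bits per agent give error $O(b^{-\alpha})$ for every bounded posterior expectation. If a function $\Gamma$ of the state, obtained by differentiating the model, is not constant, then this rate is optimal for some such expectation among all interactive protocols.
- Corollary 5 converts this into a time-step law on periodically connected networks, with logarithmic-size packets and bounded lag.
- Theorem 6 shows that a LogOP of likelihoods of two consecutive states attains order $\Delta^\alpha$ in $L_1$ distance, if each likelihood function counts as one message.
- Theorem 7 classifies scalar targets with additive noise and identical sensors. Logarithmic communication suffices for all bounded posterior expectations exactly in the class of Beneš (1981).

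To our knowledge, these are the first matching bounds on the communication cost of nonlinear filtering.

Several ingredients have precedents. Abelson (1980) bounded exact smooth communication by the rank of a mixed Hessian. Our Lemma 3 is a Gaussian relative of the gap-Hamming bound (Chakrabarti and Regev, 2012). Our fusion rule is a first-order Hoeffding (1948) projection, and a similar correction is used for a static estimation problem by Gopalan et al. (2025). Fusing several time slices of the state is familiar from Gaussian track fusion (Chong et al., 2014).

Section 2 states the problem, and Section 3 collects three lemmas. Section 4 contains the algorithms and the main theorems. Section 5 treats a tracking benchmark, and Section 6 concludes.

## 2 Preliminaries and Problem Statement

We write $|\cdot|$ for Euclidean, $\ell^2$ and $L^2$ norms, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\|\cdot\|_F$ for the Frobenius norm. The symbols $O_P$ and $o_P$ denote orders in probability. The constants $c,C>0$ may change from line to line.

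The horizon is $[0,1]$. For an integer $m$, we put $\Delta=1/m$ and $t_j=j\Delta$, and we call $I_j=[t_{j-1},t_j]$ a *cell*.

### 2.1 Target Dynamics and Measurement Models

The target and the $N\ge2$ scalar sensors satisfy

$$dX_t=f(X_t)\,dt+G(X_t)\,dB_t,\qquad dY^i_t=h^i(X_t)\,dt+dW^i_t ,\tag{1}$$

where $B,W^1,\dots,W^N$ are independent standard Brownian motions, independent of $X_0$. Agent $i$ observes $Y^i$, and all agents know the model. We write $H^i_t=h^i(X_t)$.

**Assumption 1.** The functions $f,G,h^i$ are smooth, with bounded derivatives of every positive order. Moreover, $G$ is bounded, and $E\exp(c|X_0|^2)<\infty$ for some $c>0$.

This assumption holds throughout. By Gronwall's inequality, $\sup_t|X_t|$ has Gaussian tails. Let $\mathcal A$ be the generator of $X$.

**Definition 1.** Sensor $i$ has *order* $r_i\ge0$ if $G^T\nabla\mathcal A^kh^i\equiv0$ for all $k<r_i$. We fix such integers, label the agents so that $r_1\le r_2\le\dots\le r_N$, and set

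$$\sigma^i=G^T\nabla\mathcal A^{r_i}h^i,\qquad \Gamma=\sigma^1\cdot\sigma^2,\qquad \alpha=r_1+r_2+\tfrac32 .$$

By Itô's formula, $H^i$ has an $r_i$-th derivative $R^i$, with

$$dR^i_t=\mathcal A^{r_i+1}h^i(X_t)\,dt+\sigma^i(X_t)\cdot dB_t .\tag{2}$$

Both coefficients grow at most polynomially. The quantity $\Gamma(X_t)$ is the covariation rate of $R^1$ and $R^2$.

### 2.2 Centralized Bayesian Filter

Let $\tilde P$ be the reference law under which $X$ has its prior law and the $Y^i$ are independent Brownian motions, independent of $X$. Let $E_X$ integrate over the prior law of $X$ with the data held fixed. For measurable $\varphi$ with $|\varphi|\le1$, the centralized posterior expectation $\pi(\varphi)=E[\varphi(X_1)\mid Y]$ is given by the Kallianpur–Striebel formula (Bain and Crisan, 2009):

$$\pi(\varphi)=\frac{\rho(\varphi)}{\rho(1)},\qquad \rho(\varphi)=E_X[\varphi(X_1)\mathcal L],\qquad \mathcal L=\exp\sum_i\Big(\int_0^1H^i\,dY^i-\tfrac12|H^i|^2\Big).$$

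We write $\pi_t$ for the filter at time $t$, so that $\pi=\pi_1$.

On the data, $dP/d\tilde P=\rho(1)>0$. Hence $O_P$ and $o_P$ have the same meaning under both laws. For a sufficiently small $\eta>0$,

$$\tilde E\,\mathcal L^{1+\eta}=E\exp\Big(\tfrac{\eta(1+\eta)}2\sum_i|H^i|^2\Big)<\infty .\tag{3}$$

### 2.3 Problem Statement

In a *protocol*, the agents write bits on a common board, in any number of rounds. They may use shared random coins that are independent of the data. The board and the coins determine who writes next. Each bit may depend on the board, the coins, and the writer's entire measurement record. At the end, a designated agent computes an estimate $\hat\pi$ of $\pi(\varphi)$ from the board, the coins, and its own record.

The aim is to find the smallest error achievable when each agent writes at most $b$ bits.

### 2.4 Communication Network Topology

In a clocked network, each agent broadcasts one packet per step $\Delta$ on a time-varying digraph that does not depend on the data. Silence counts as one possible packet. Every such algorithm is a protocol in the sense above, so our lower bounds hold on every topology. The following condition is used only in Corollary 5.

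**Assumption 2.** For some $\mathfrak b\in\mathbb N$, the union of any $\mathfrak b$ consecutive digraphs is strongly connected.

## 3 Local Summaries and Interaction Estimates

The proofs of the three lemmas in this section are in the Appendix. A prime denotes an independent copy of the target path, except in Section 4.2, where it denotes a derivative. For a function $e$ on $[0,1]$, let $e_j(t)=\Delta^{-1/2}e((t-t_{j-1})/\Delta)$ on $I_j$, and let $e_j=0$ elsewhere. We fix a smooth function $u\not\equiv0$ supported in $(0,1)$.

**Lemma 1.** *Let $e$ be bounded and orthogonal to all polynomials of degree at most $r_i$, and put $z^i_j=\int H^ie_j\,dt$. For every $p<\infty$, and for sums over any set of cells,*

$$\Big\|\sum_jz^i_jz^{i\prime}_j\Big\|_p\le C_p\Delta^{2r_i+3/2},\qquad \Big\|\sum_j(z^i_j)^2\Big\|_p\le C_p\Delta^{2r_i+1}.$$

*Suppose that agents $i=1,2$ use $e=u^{(r_i+1)}/|u^{(r_i+1)}|$. Then there is $\kappa\ne0$ such that, for each $t<1$ and in every $L^p$,*

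$$\Delta^{-(r_1+r_2+1)}\sum_{I_j\subset[t,1]}z^1_jz^2_j\;\longrightarrow\;\kappa\int_t^1\Gamma(X_s)\,ds .\tag{4}$$

**Definition 2.** For each agent, choose an orthonormal basis $(e^i_\nu)$ of $L^2[0,1]$ and variances $s^i_\nu\in[0,\infty]$. The *summary* $S$ consists of the coefficients $\xi^i_\nu=\int e^i_\nu\,dY^i$, each perturbed by independent $\mathcal N(0,s^i_\nu)$ noise. Infinite variance means that the coefficient is omitted.

Put $\lambda=s/(1+s)$, with $\lambda=1$ when $s=\infty$. Under $\tilde P$,

$$\xi^i_\nu=\tilde E[\xi^i_\nu\mid S]+(\lambda^i_\nu)^{1/2}\zeta^i_\nu,$$

where the $\zeta^i_\nu$ are independent standard normals, independent of $(X,S)$. With $z^i_\nu=(\lambda^i_\nu)^{1/2}\int H^ie^i_\nu\,dt$, we obtain

$$\mathcal L=\mathcal L_0\prod_{i=1}^N\mathcal L_i,\qquad \mathcal L_0=\tilde E[\mathcal L\mid X,S],\qquad \mathcal L_i=\exp\big(z^i\cdot\zeta^i-\tfrac12|z^i|^2\big).\tag{5}$$

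Let $q_i=z^i\cdot z^{i\prime}$ and $\tau_i=\Delta^{r_i+3/4}$, so that $\tau_1\tau_2=\Delta^\alpha$. A family of summaries indexed by $\Delta$ is called *fine* if, for all $i$ and $p$,

$$\|q_i\|_p\le C_p\tau_i^2,\qquad \big\||z^i|^2\big\|_p\le C_p\Delta .$$

**Lemma 2.** *There are $p<\infty$ and an $S$-measurable $J$ with $\tilde EJ\le C$ such that, for all functions $\chi$,*

$$E_X[\mathcal L_0|\chi(X)|]\le J\|\chi\|_p,\qquad E_{X,X'}[\mathcal L_0\mathcal L_0'|\chi(X,X')|]\le J^2\|\chi\|_p .\tag{6}$$

*Now let the summaries be fine, and let $\chi(X)$ have all moments. For each $i$, choose one of the following:*

- *$F_i=1$, with $n_i=0$;*
- *$F_i=z^i\cdot\zeta^i$ or $F_i=\mathcal L_i-1$, with $n_i=1$;*
- *$F_i=\mathcal L_i-1-z^i\cdot\zeta^i$, with $n_i=2$.*

*Then*

$$\tilde E\,\Big|E_X\Big[\chi\mathcal L_0\prod_iF_i\Big]\Big|\le C\prod_i\tau_i^{n_i}.\tag{7}$$

The last lemma says that a bilinear term of large effective rank cannot be estimated cheaply.

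**Lemma 3.** *For each $m$, let the data be split as $(S,U,V)$. Under $\tilde P$, let $U,V$ be independent standard Gaussian vectors in $\mathbb R^m$, independent of $S$. Suppose that $Y^1$ is a function of $(S,U)$, that $Y^2$ is a function of $(S,V)$, and that the other records are functions of $S$. Suppose also that, for some $\tau=\tau(m)>0$ and some matrix $K=K(S)$,*

$$\pi(\varphi)=A_1(S,U)+A_2(S,V)+U^TKV+o_P(\tau),\qquad \|K\|_F=O_P(\tau).\tag{8}$$

*Finally, suppose that for some index sets $\mathcal J_m$, the ratio $\sum_{j\in\mathcal J_m}K_{jj}/(\sqrt m\,\tau)$ converges in probability to a variable that is not almost surely zero.*

*Then there is $c>0$ such that, for all large $m$, every protocol in which agents 1 and 2 together write at most $m$ bits satisfies $P(|\hat\pi-\pi(\varphi)|\ge c\tau)\ge c$.*

## 4 Communication Cost of Distributed Bayesian Filtering

Given a summary $S$, define

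$$\rho^0(\varphi)=E_X[\varphi(X_1)\mathcal L_0],\qquad \rho^i(\varphi)=E_X[\varphi(X_1)\mathcal L_0\mathcal L_i].$$

These are the unnormalized posteriors given $S$ and given $(S,Y^i)$, respectively. Once $S$ has been shared, agent $i$ can compute both.

> **Algorithm 1. Summary-corrected filter (steps of agent $i$)**
>
> 1. Broadcast agent $i$'s part of $S$.
> 2. Receive the other parts, and compute $\rho^0$ and $\rho^i$.
> 3. Broadcast $\rho^i(\varphi)$ and $\rho^i(1)$.
> 4. Form $\hat\rho=\sum_j\rho^j-(N-1)\rho^0$.
> 5. Output $\hat\pi=\hat\rho(\varphi)/\hat\rho(1)$, clipped to $[-1,1]$. Output $0$ if $\hat\rho(1)\le0$.

The following theorem shows that this rule has the optimal rate.

**Theorem 4.** *Let Assumption 1 hold.*

*(i) For every $b\ge1$, Algorithm 1 can be implemented with at most $b$ bits per agent so that, for every $|\varphi|\le1$,*

$$E|\hat\pi-\pi(\varphi)|\le Cb^{-\alpha}.$$

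*(ii) Suppose that*

$$P\big(\operatorname{Cov}(\varphi(X_1),\Gamma(X_1)\mid Y)\ne0\big)>0 .\tag{9}$$

*Then there is $c>0$ such that, for all $b\ge1$, every protocol with at most $b$ bits per agent satisfies*

$$P\big(|\hat\pi-\pi(\varphi)|\ge cb^{-\alpha}\big)\ge c .$$

*Condition (9) holds for $\varphi=\frac12\arctan\Gamma$ whenever $\Gamma(X_1)$ is not almost surely constant.*

*Proof.* **Step 1.** We first bound the error of Algorithm 1 for any fine family of summaries. Expanding (5) gives

$$\rho(\varphi)-\hat\rho(\varphi)=\sum_{A\subset\{1,\dots,N\},\ |A|\ge2}E_X\Big[\varphi(X_1)\mathcal L_0\prod_{i\in A}(\mathcal L_i-1)\Big].$$

By (7), $\tilde E|\rho(\varphi)-\hat\rho(\varphi)|\le C\tau_1\tau_2=C\Delta^\alpha$. The same bound holds for $\varphi=1$. Considering separately whether $|\hat\rho(1)-\rho(1)|$ exceeds $\rho(1)/2$, we find

$$\rho(1)\,|\hat\pi-\pi(\varphi)|\le4|\hat\rho(\varphi)-\rho(\varphi)|+4|\hat\rho(1)-\rho(1)| .$$

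Taking $\tilde E$ yields $E|\hat\pi-\pi(\varphi)|\le C\Delta^\alpha$.

**Step 2.** We now construct a fine summary that costs $O(m)$ bits, where $m=2^n$. Agent $i$ uses the multiwavelet basis of Alpert (1993). It consists of $r_i+1$ polynomials of degree at most $r_i$, together with $r_i+1$ wavelets on each dyadic interval of each level $\ell\ge0$. The wavelets are rescaled copies of fixed bounded functions orthogonal to those polynomials. Choose

$$s=2^{-n(2r_i+2)}\ \text{ for the polynomials},\qquad s=2^{-(n-\ell)(2r_i+2)}\ \text{ at levels }\ell<n,$$

and omit the levels $\ell\ge n$. Applying Lemma 1 at each level gives

$$\|q_i\|_p\le C\Big(2^{-n(2r_i+2)}+\sum_{\ell<n}2^{-(n-\ell)(2r_i+2)}2^{-\ell(2r_i+3/2)}+\sum_{\ell\ge n}2^{-\ell(2r_i+3/2)}\Big)\le C\tau_i^2 .$$

In the same way, $\||z^i|^2\|_p\le C\Delta^{2r_i+1}$. Thus the family is fine.

The Gaussian perturbations are produced by the layered quantizer of Wilson (2000); see also Hegazy and Li (2022). From the shared coins, draw $w=2\sqrt s\,\chi_3$, where $\chi_3$ has the chi distribution with three degrees of freedom. Also draw $v$ uniformly on $(-\frac12,\frac12)$. The agent sends the integer $k$ nearest to $\xi/w+v$, and the receivers decode $w(k-v)$. Given $(\xi,w)$, the decoding error is uniform on $(-w/2,w/2)$. It is therefore $\mathcal N(0,s)$ and independent of the data.

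Under $\tilde P$, the integers $k_\nu$ are independent, and $\tilde E(2+|k_\nu|)\le Cs_\nu^{-1/2}$. An integer $k$ has a prefix code of length $O(\log(2+|k|))$. Apply Markov's inequality to $\prod_\nu(2+|k_\nu|)$. Outside an event of $\tilde P$-probability $2^{-m}$, the total length is

$$O\Big(m+\sum_\nu\log(1/s_\nu)\Big)=O\Big(m+\sum_{\ell<n}2^\ell(n-\ell)\Big)=O(m).$$

On the exceptional event, the agent signals failure and the output is $0$. By (3) and Hölder's inequality, this event has exponentially small $P$-probability.

In line 3 of the algorithm, the two numbers are capped at $\Delta^{-\alpha/\eta}$ in absolute value and rounded to precision $\Delta^\alpha$. This takes $O(\log m)$ bits. By (3), it changes them by $O(\Delta^\alpha)$ in $L^1(\tilde P)$. Choosing $m$ proportional to $b$ proves (i).

**Step 3.** We turn to (ii) and establish the expansion (8), with $m=2b$ and $\tau=\Delta^\alpha$. For $i=1,2$, take the $m$ orthonormal functions $e_j$ that appear in (4). Let $U=\zeta^1$ and $V=\zeta^2$ be the corresponding coefficients of $dY^1$ and $dY^2$. Let $S$ contain all other coefficients of all agents, without noise. This summary is fine by Lemma 1.

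Write $\langle\chi\rangle=E_X[\chi\mathcal L_0]/\rho^0(1)$. By (7), for each $\chi$ with all moments, $E_X[\chi\mathcal L_0]\to E_X[\chi\mathcal L]$ in probability. Hence

$$1/\rho^0(1)=O_P(1),\qquad \langle\chi\rangle\to E[\chi\mid Y]\ \text{ in probability}.\tag{10}$$

Put $\psi=\varphi(X_1)-\langle\varphi(X_1)\rangle$ and

$$a_i=\langle\psi(\mathcal L_i-1)\rangle,\qquad a_{12}=\langle\psi(\mathcal L_1-1)(\mathcal L_2-1)\rangle .$$

Define $d_i$ and $d_{12}$ in the same way, with $1$ in place of $\psi$. By (7) and (10), $a_i,d_i=O_P(\tau_i)$ and $a_{12},d_{12}=O_P(\tau)$. Therefore

$$\begin{aligned}\pi(\varphi)-\langle\varphi(X_1)\rangle&=\frac{a_1+a_2+a_{12}}{1+d_1+d_2+d_{12}}\\&=\frac{a_1}{1+d_1}+\frac{a_2}{1+d_2}+a_{12}-a_1d_2-a_2d_1+o_P(\tau).\end{aligned}$$

The first fraction depends only on $(S,U)$, and the second only on $(S,V)$. In the next three terms, replace each $\mathcal L_i-1$ by $z^i\cdot\zeta^i$. By (7), the resulting error is $O_P(\tau(\tau_1+\tau_2))$. This gives the expansion in (8), with

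$$K=\langle\psi\,z^1(z^2)^T\rangle-\langle\psi z^1\rangle\langle z^2\rangle^T-\langle z^1\rangle\langle\psi z^2\rangle^T .$$

**Step 4.** It remains to estimate $K$. By (6) and (10),

$$\|\langle\psi z^1(z^2)^T\rangle\|_F^2=\frac{E_{X,X'}[\mathcal L_0\mathcal L_0'\psi\psi'q_1q_2]}{\rho^0(1)^2}=O_P(\tau^2).$$

Likewise, $|\langle\psi z^i\rangle|$ and $|\langle z^i\rangle|$ are $O_P(\tau_i)$. Thus $\|K\|_F=O_P(\tau)$, and the two rank-one terms contribute $O_P(\tau)$ to any partial trace. Since $\sqrt m\,\tau=\Delta^{r_1+r_2+1}$, equations (4), (6) and (10) give

$$\frac1{\sqrt m\,\tau}\sum_{I_j\subset[t,1]}K_{jj}\;\longrightarrow\;\kappa\operatorname{Cov}\Big(\varphi(X_1),\int_t^1\Gamma(X_s)\,ds\;\Big|\;Y\Big)\tag{11}$$

in probability. As $t\uparrow1$, the average $(1-t)^{-1}\int_t^1\Gamma(X_s)\,ds$ converges to $\Gamma(X_1)$ in $L^1$. By (9), the limit in (11) is therefore not almost surely zero for some $t<1$. Lemma 3 proves (ii) for large $b$. Smaller $b$ are covered by decreasing $c$.

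Finally, the posterior and prior laws of $X_1$ are equivalent. A nonconstant variable has positive covariance with a strictly increasing bounded function of itself. This proves the last assertion. ∎

**Remark 1.** Under (9), there is no exact formula $\pi(\varphi)=\Psi(T^1(Y^1),\dots,T^N(Y^N))$ with finite-dimensional local statistics $T^i$ and a locally Lipschitz $\Psi$. Rounding the statistics would give accuracy $\varepsilon$, with probability arbitrarily close to one, from $O(\log(1/\varepsilon))$ bits. The lower bound also applies to the $L_1$ distance between posterior pdfs, since that distance dominates the error in $\pi(\varphi)$.

The next corollary gives the corresponding relation between time step and accuracy.

**Corollary 5.** *Let Assumptions 1 and 2 hold, let $\Delta=2^{-n}$, and fix $|\varphi|\le1$. With one packet of $O(\log(1/\Delta))$ bits per agent and step, every agent can estimate each $\pi_{t_k}(\varphi)$ with mean error $O(\Delta^\alpha)$, at a lag of at most $2\mathfrak bN$ steps.*

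*Under (9), every algorithm with packets of that size and a lag of boundedly many steps has mean error at least $c(\Delta/\log(1/\Delta))^\alpha$ for $\pi_1(\varphi)$.*

*Proof.* On each cell, agent $i$ summarizes the Legendre coefficients of degree at most $r_i$, with variance $s=\Delta^{2r_i+2}$. It omits the wavelets of levels $\ell\ge n$. The retained coefficients contribute at most $s|H^i||H^{i\prime}|$ to $|q_i|$. Hence the summary is fine on every interval $[0,t_k]$, with uniform constants, and Step 1 applies.

Cap the transmitted integers at a sufficiently high power of $1/\Delta$. The probability of any overflow is then $O(\Delta^\alpha)$. Each packet repeats all known summaries and local values from the last $2\mathfrak bN$ steps. Flooding completes each of the two rounds within $\mathfrak b(N-1)$ steps.

For the converse, apply Theorem 4(ii) with $b=O(\Delta^{-1}\log(1/\Delta))$. ∎

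### 4.1 Logarithmic Opinion Pool of Two-Time Likelihoods

Algorithm 1 requires each agent to know the other sensor models. If a likelihood function counts as one message, as in the DBF algorithm, then the same order is reached without this knowledge. Define

$$\Lambda^i_k(x,\bar x)=E_X\Big[\exp\Big(\int_{I_k}H^i\,dY^i-\tfrac12\int_{I_k}(H^i)^2dt\Big)\;\Big|\;X_{t_{k-1}}=x,\ X_{t_k}=\bar x\Big].$$

Let $P_\Delta$ be the transition kernel of the target and $\mathcal W_0$ the law of $X_0$. The agents pool these functions and update

$$\mathcal W_k(d\bar x)\propto\int\mathcal W_{k-1}(dx)\,P_\Delta(x,d\bar x)\prod_{i=1}^N\Lambda^i_k(x,\bar x).\tag{12}$$

**Theorem 6.** *Under Assumption 1, the recursion (12) satisfies $\max_{k\le m}E\|\mathcal W_k-\pi_{t_k}\|_{L_1}\le C\Delta^\alpha$, where $\|\cdot\|_{L_1}$ is the total variation norm.*

*Proof.* Consider the model $\hat P$ in which, given the states at the grid times, each sensor observes its own independent interpolating target path. Recursion (12) is the exact filter of this model. The mean error is therefore at most $2\|P-\hat P\|_{L_1}$, where both laws are restricted to the grid states and the data.

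Given the grid states, both laws are products over cells. The squared Hellinger distance is subadditive over products and is at least $\frac14\|P-\hat P\|_{L_1}^2$. It thus suffices to bound its mean on one cell by $C\Delta^{2\alpha+1}$.

Subtract from $dY^i$ the degree-$r_i$ Taylor polynomial of $H^i$ at the left endpoint, times $dt$. This polynomial is a function of the grid state. By (2), the remaining signal $z^i\in L^2(I_k)$ satisfies $\||z^i|\|_p\le C_p\Delta^{r_i+1}$. We may replace $z^i$ by zero when $|z^i|>1$, because that event has probability smaller than any power of $\Delta$.

Let $\bar E$ denote conditional expectation over the target given the two endpoints. Put $\mathcal L_i=\exp(\int z^i\,dY^i-\frac12|z^i|^2)$, using the centered observations. With respect to Wiener measure, the two densities are

$$p=\bar E\prod_i\mathcal L_i,\qquad \hat p=\prod_i\bar E\mathcal L_i .$$

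Expand both in the variables $\mathcal L_i-1$. The terms with fewer than two factors cancel. For a fixed target path, the $\mathcal L_i$ are independent under Wiener measure, and $\|\mathcal L_i-1\|_4\le C|z^i|$. Minkowski's inequality gives

$$\|p-\hat p\|_4\le C\sum_{i<j}\big(\bar E[|z^i||z^j|]+\bar E|z^i|\,\bar E|z^j|\big).$$

Jensen's inequality gives $\|1/\hat p\|_2\le C$. The squared Hellinger distance is at most

$$\int\frac{(p-\hat p)^2}{\hat p}\le\|p-\hat p\|_4^2\,\|1/\hat p\|_2 .$$

Its mean over the endpoints is $O(\Delta^{2(r_1+r_2+2)})=O(\Delta^{2\alpha+1})$. ∎

### 4.2 Scalar Targets and the Beneš Class

Theorem 4(ii) gives no bound when $\Gamma$ is constant. For scalar targets with identical sensors, this case can also be settled. Let $b_\varphi(\varepsilon,\delta)$ be the smallest number of bits per agent for which some protocol has error at most $\varepsilon$ with probability at least $1-\delta$.

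**Theorem 7.** *Let $dX_t=f(X_t)\,dt+dB_t$ be scalar, let all $N\ge2$ sensors use the same nonconstant function $h$, and let Assumption 1 hold. As $\varepsilon\to0$, the following statements hold.*

*(a) If $h$ is not affine, then $c\varepsilon^{-2/3}\le b_\varphi(\varepsilon,\delta)\le C\varepsilon^{-2/3}$.*

*(b) If $h$ is affine and $f'+f^2$ is not a polynomial of degree at most two, then*

$$c\varepsilon^{-2/7}\le b_\varphi(\varepsilon,\delta)\le C\varepsilon^{-2/7}\log(1/\varepsilon).$$

*(c) If $h$ is affine and $f'+f^2$ is such a polynomial, then $b_\varphi(\varepsilon,\delta)\le C\log(1/\varepsilon)$.*

*The upper bounds hold for every $|\varphi|\le1$ and every $\delta>0$, with $C$ depending on $\delta$. The lower bounds hold for some $\varphi$ and all sufficiently small $\delta$.*

*Proof.* In case (a), $r_i=0$ and $\Gamma=(h')^2$ is not constant. Since $X_1$ has full support, Theorem 4 applies. In the other cases, we may take $h(x)=\beta x$ with $\beta\ne0$.

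**Step 1.** We use the pathwise form of the filter (Clark, 1978). For a continuous path $y$ with $y_0=0$, let $\Pi^y$ be the law of the target path whose density with respect to the prior is proportional to

$$\exp\Big(\beta y_1X_1-\beta\int y\,dX-\tfrac{N\beta^2}2\int X^2dt\Big).$$

The posterior is $\Pi^{\bar Y}$, where $\bar Y=\sum_iY^i$.

On sets of paths $y$ that are bounded in the supremum norm, this density is bounded and Lipschitz in $y$, as an element of $L^2$ of the prior. Indeed, the exponent is Lipschitz in $y$ in every $L^p$, its positive part has all exponential moments, and Jensen's inequality bounds the normalizing constant from below.

Put $F'=f$ and $Q(x)=\frac12(f(x)^2+f'(x)+N\beta^2x^2)$. By the Girsanov and Itô formulas, the density of $\Pi^y$ with respect to Brownian motion started from $X_0$ is proportional to

$$\exp\Big(F(X_1)-F(X_0)+\beta y_1X_1-\beta\int y\,dX-\int Q(X)\,dt\Big).\tag{13}$$

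In case (c), $Q$ is quadratic, and $Q''>0$ because $f'$ is bounded. The Brownian bridge weighted by $\exp(-\int Q)$ is then Gaussian. Its mean is affine in $(X_0,X_1)$, and its covariance does not depend on the endpoints. Hence $\pi(\varphi)$ is a smooth function of two linear functionals of $\bar Y$. Each agent sends its two rounded contributions, which proves (c).

**Step 2.** For case (b), suppose that $\bar Y=y+\sum_iv^i$, and put $g^i_t=\beta\int_0^tv^i_s\,ds$. We require three properties under $\tilde P$:

- The $v^i$ are independent of each other and of $y$.
- Both $v^i$ and $g^i$ vanish at the grid points.
- On the different cells, $g^i$ consists of independent, time-rescaled copies of $\Delta^{3/2}$ times a fixed centered Gaussian process with continuously differentiable paths.

In particular, $y\to\bar Y$ uniformly in probability. With $g=\sum_ig^i$, apply the Cameron–Martin shift $X\mapsto X-g$ in (13). This leaves both endpoints unchanged and yields

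$$\pi(\varphi)=\frac{\Pi^y[\varphi(X_1)e^{\Theta(g)}]}{\Pi^y[e^{\Theta(g)}]},\qquad \Theta(g)=\int_0^1\big(Q(X_t)-Q(X_t-g_t)\big)\,dt .$$

The functions $Q',Q'',Q'''$ grow at most linearly, and $\sup|g^i|=O_P(\Delta^{3/2}\sqrt{\log m})$. For fixed $X$, the term $\int Q'(X)g\,dt$ is a sum of $m$ independent centered Gaussian terms, each of order $\Delta^{5/2}$. It is therefore of order $\Delta^2$.

It follows that $\Pi^y[\Theta(g)^2e^{|\Theta(g)|}]=O_P(\Delta^4)$. Expanding the exponential to first order and $Q$ to second order, we obtain

$$\pi(\varphi)=\Pi^y[\varphi(X_1)]+\sum_i\operatorname{Cov}_y\big(\varphi(X_1),\Theta(g^i)\big)-\sum_{i<j}\int_0^1\gamma_y(t)\,g^i_tg^j_t\,dt+O_P(\Delta^4).\tag{14}$$

Here $\operatorname{Cov}_y$ is the covariance under $\Pi^y$, and $\gamma_y(t)=\operatorname{Cov}_y(\varphi(X_1),Q''(X_t))$.

**Step 3.** For the upper bound, each agent sends the Legendre coefficients of degrees zero and one of $dY^i$ on every cell. Let $y$ be the sum of the reconstructed paths, and let $v^i$ be the residuals. The three properties in Step 2 hold.

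Agent $i$ then sends the single number $\operatorname{Cov}_y(\varphi(X_1),\Theta(g^i))$. Each remaining integral in (14) is, given $y$, a sum of $m$ independent centered terms of order $\Delta^4$. It is therefore $O_P(\Delta^{7/2})$.

By the Lipschitz property in Step 1, rounding all messages to $O(\log m)$ bits adds only $O_P(\Delta^4)$. Taking $m$ of order $\varepsilon^{-2/7}$ proves the upper bound.

**Step 4.** For the lower bound, let $U$ and $V$ be the coefficients of $dY^1$ and $dY^2$ along the functions $e_j$, where $e=u''/|u''|$. Let $S$ contain all remaining data. Let $v^1,v^2$ be the corresponding components of the two records, and let the other $v^i$ be zero.

Equation (14) now has the form (8), with $\tau=\Delta^{7/2}$ and the diagonal matrix

$$K_{jj}=-\frac{\beta^2\Delta^3}{|u''|^2}\int_{I_j}\gamma_y(t)\,u\Big(\frac{t-t_{j-1}}\Delta\Big)^2dt .$$

Thus $\|K\|_F=O_P(\tau)$. The partial trace over the cells in $[t,1]$, divided by $\sqrt m\,\tau$, converges in probability to a nonzero multiple of $\int_t^1\gamma_{\bar Y}(s)\,ds$.

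In case (b), $Q''$ is not constant. Hence $\varphi=\frac12\arctan Q''$ gives $\gamma_{\bar Y}(1)>0$ almost surely. By continuity, the limit is not almost surely zero for some $t<1$. Lemma 3 completes the proof. ∎

## 5 Benchmark Example

The benchmark of Bandyopadhyay and Chung (2018) samples the planar constant-velocity model

$$dp_t=v_t\,dt,\qquad dv_t=dB_t .$$

We take a Gaussian initial state and place range sensors at positions $s^i$ and height $a>0$, so that

$$h^i=\big(|p-s^i|^2+a^2\big)^{1/2}.$$

The positive height ensures that Assumption 1 holds. Since $\mathcal Ah^i=v\cdot\nabla h^i$, every sensor has order one, and

$$\Gamma=\frac{(p-s^1)\cdot(p-s^2)}{h^1h^2}.$$

This function vanishes at $p=s^1$ and tends to one at infinity, so it is not constant. Therefore $\alpha=7/2$. For the worst bounded test function, accuracy $\varepsilon$ costs order $\varepsilon^{-2/7}$ bits per agent. With logarithmic-size packets and bounded lag, the largest admissible time step is $\varepsilon^{2/7}$ up to a logarithmic factor.

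Suppose that exactly one sensor is replaced by a measurement of one velocity component. Then $r_1=0$ and $r_2=1$, and $\Gamma$ is a component of $\nabla h^2$. The cost rises to order $\varepsilon^{-2/5}$. If instead all sensors measure position linearly, the Kalman estimate is a sum of local vectors, and $O(\log(1/\varepsilon))$ bits suffice.

## 6 Conclusions

We determined the optimal communication rate for smooth diffusion targets observed in white noise on a fixed horizon, when the two lowest-order sensors have a state-dependent covariation. The limit comes from the interaction between the high-frequency parts of two measurement records, and it persists under arbitrary local processing and interaction. We gave a two-round algorithm that attains it and a LogOP filter of the same order. For scalar targets with additive noise and identical sensors, we showed that the Beneš models are the only ones with logarithmic cost.

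The case of constant $\Gamma$ in higher dimensions remains open, as does the optimal dependence of the constants on the horizon and the number of agents.

## Appendix A. Proof of Lemma 1

Let $\bar e$ be the $(r_i+1)$-fold primitive of $e$ starting at zero. By orthogonality, the first $r_i+1$ primitives vanish at both endpoints. Integration by parts gives

$$z^i_j=(-1)^{r_i+1}\Delta^{r_i+1/2}\int_{I_j}\bar e\Big(\frac{s-t_{j-1}}\Delta\Big)\,dR^i_s .$$

Using (2), split the integral into its martingale part $M^i_j$ and its drift part $D^i_j$. Then

$$\|M^i_j\|_p\le C_p\Delta^{1/2},\qquad \|D^i_j\|_p\le C_p\Delta .$$

The bound on the sum of squares follows from the triangle inequality.

The products $M^i_jM^{i\prime}_j$ are martingale differences. By Burkholder's inequality, their sum has norm at most $C_p\sqrt m\,\Delta=C_p\Delta^{1/2}$. The products containing a drift part have total norm at most $C_pm\Delta^{3/2}=C_p\Delta^{1/2}$. This proves the first bound.

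For (4), the primitive $\bar e$ is a positive multiple of $u$ for both agents. Up to a fixed nonzero factor, $M^1_jM^2_j$ equals

$$\int_{I_j}u\Big(\frac{s-t_{j-1}}\Delta\Big)^2\Gamma(X_s)\,ds$$

plus a martingale difference of order $\Delta$. As above, the martingale differences and the drift terms sum to $O(\Delta^{1/2})$. By path continuity and dominated convergence, the displayed integrals sum to $|u|^2\int_t^1\Gamma(X_s)\,ds+o(1)$ in every $L^p$. ∎

## Appendix B. Proof of Lemma 2

Set $J=(E_X\mathcal L_0^{1+\eta})^{1/(1+\eta)}$ and $p=(1+\eta)/\eta$. By Jensen's inequality and (3), $\tilde EJ^{1+\eta}\le C$. Hölder's inequality gives (6).

Let $\Omega=\{|z^i|\le1\text{ for all }i\}$, which is an event determined by $X$. Fineness implies that $P(\Omega^c)$ is smaller than any power of $\Delta$. The contribution of $\Omega^c$ to (7) is at most

$$E\Big[|\chi|\,1_{\Omega^c}\prod_i(2+|z^i|)\Big],$$

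which is also smaller than any power of $\Delta$.

For two fixed target paths, the mean of $F_iF_i'$ over $\zeta^i$ is $1$, $q_i$, $e^{q_i}-1$, or $e^{q_i}-1-q_i$, according to the choice of $F_i$. When both paths lie in $\Omega$, we have $|q_i|\le1$, so this mean is at most $2|q_i|^{n_i}$ in absolute value. The vectors $\zeta^i$ are independent of each other and of $S$. Therefore,

$$\tilde E\Big[\Big(E_X\Big[\chi1_\Omega\mathcal L_0\prod_iF_i\Big]\Big)^2\;\Big|\;S\Big]\le C\,E_{X,X'}\Big[\mathcal L_0\mathcal L_0'|\chi\chi'|\prod_i|q_i|^{n_i}\Big]\le CJ^2\prod_i\tau_i^{2n_i}.$$

Taking square roots and then expectations proves (7). ∎

## Appendix C. Proof of Lemma 3

Choose $\theta>0$ such that, for all large $m$, the event

$$\|K\|_F\le\tau/\theta,\qquad \Big|\sum_{j\in\mathcal J_m}K_{jj}\Big|\ge\theta\sqrt m\,\tau$$

has $\tilde P$-probability at least $\theta$. Work under $\tilde P$, and condition on the coins and on a value of $S$ in this event.

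The singular values of $K$ sum to at least $\theta\sqrt m\,\tau$. Those below $s=\theta\tau/(2\sqrt m)$ contribute at most $\theta\sqrt m\,\tau/2$. By the Cauchy–Schwarz inequality, the number $d$ of the others is at least $\theta^4m/4$.

Express $U$ and $V$ in the singular bases of $K$. Let $\bar U,\bar V$ be their $d$ leading coordinates, and let $Z$ collect the remaining coordinates. Let $\Lambda$ be the diagonal matrix of the $d$ leading singular values.

Let $M$ be the sequence of bits written by agents 1 and 2. It takes at most $2^m$ values and determines the whole board. By induction over the bits, the set of pairs $(U,V)$ producing a given value of $M$ is a product set. Hence $\bar U$ and $\bar V$ are independent given $(Z,M)$. Denote their conditional covariance matrices by $\Sigma_U$ and $\Sigma_V$.

Redraw $\bar U$ and $\bar V$ independently from these conditional laws, keeping $Z$ fixed, to obtain $U^*$ and $V^*$. Each of the pairs

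$$(U,V),\quad(U^*,V),\quad(U,V^*),\quad(U^*,V^*)$$

has the law of $(U,V)$, and all four produce the same board.

Put $D=(U-U^*)^TK(V-V^*)$. The arithmetic–geometric mean inequality gives

$$\tilde E[D^2\mid Z,M]=4\operatorname{tr}(\Lambda\Sigma_U\Lambda\Sigma_V)\ge4ds^2(\det\Sigma_U\det\Sigma_V)^{1/d}.$$

Conditioning on $M$ lowers the differential entropy of $(\bar U,\bar V)$ by at most $m\log2$. Since Gaussian laws maximize entropy for a given covariance,

$$\tilde E\log(\det\Sigma_U\det\Sigma_V)\ge-2m\log2 .$$

By Jensen's inequality, $\tilde ED^2\ge4ds^2\,4^{-m/d}\ge c\tau^2$. On the other hand, $D$ is a signed sum of four variables distributed as $U^TKV$, so

$$\|D\|_4\le4\|U^TKV\|_4\le4\sqrt3\,\|K\|_F\le C\tau .$$

The Paley–Zygmund inequality yields $\tilde P(|D|\ge c_1\tau)\ge c_1$, where $c_1>0$ depends only on $\theta$.

Now take the mixed difference of (8) over the four pairs. The terms $A_1$ and $A_2$ cancel. The mixed difference of $\hat\pi$ is also zero, because the board is the same and $\hat\pi$ depends on at most one of $U$ and $V$. Let $\mathcal R$ be the remainder in (8). Then $D$ is the mixed difference of $\pi(\varphi)-\hat\pi-\mathcal R$, and a union bound gives

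$$\tilde P\big(|\pi(\varphi)-\hat\pi|\ge c_1\tau/8\big)+\tilde P\big(|\mathcal R|\ge c_1\tau/8\big)\ge c_1/4 .$$

Integrate over $S$ and the coins. Since $\mathcal R=o_P(\tau)$ and $\mathcal R$ does not depend on the protocol, the first probability is at least $\theta c_1/8$ for all large $m$. Finally, $dP/d\tilde P=\rho(1)$ is strictly positive and does not depend on $m$ or on the protocol. The same event therefore has $P$-probability bounded below by a positive constant. ∎
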